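\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=21.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Xa}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\Large\bf Sparse representation for nearly orthogonal projections\\[1mm] onto subspaces of finite games}
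\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip\baselineskip

\underline{\bf Abstract.}
The orthogonal projections onto the subspaces of potential and harmonic games have explicit polynomial representations \cite{Zhang}, but the resulting matrices are dense. We ask how much sparser a projection can be if it only has to return a game in the subspace whose Euclidean distance from the input is at most $\sqrt{1+\eps^2}$ times the minimum. The cost of such a map, linear or not, is the least $q$ such that each output payoff is a function of a fixed set of $q$ input payoffs. For the potential subspace, with $n\ge2$ players having at least two strategies each, we determine the optimal cost for every $\eps>0$ up to a factor polynomial in $n$. With two strategies per player it is $\min\{2^n,\,1+2^{n/2}/\eps\}$ up to such a factor. Thus a square root can be saved, and no more. For the harmonic and pure harmonic subspaces of two-strategy games, the cost is $2^n$ up to a polynomial factor, however large $\eps$ is. For the potential subspace we also prove a weaker lower bound for deterministic procedures that read payoffs adaptively.

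\section{Introduction}

Potential games go back to Rosenthal \cite{Rosenthal} and to Monderer and Shapley \cite{MS}. Their good equilibrium and learning properties make it natural to replace a given game by a nearby potential game. Candogan et al.\ \cite{CMOP} provide a setting for this. They split the space of games of a fixed size as
\[
\Po\oplus\Na\oplus\Ha ,
\]
where the summands consist of the pure potential, the nonstrategic and the pure harmonic games. The potential games form $\Gr_P=\Po\oplus\Na$ and the harmonic games form $\Gr_H=\Na\oplus\Ha$. Building on Cheng's potential equation \cite{Cheng}, Zhang \cite{Zhang} writes the orthogonal projections onto all five subspaces as polynomials in the players' averaging operators. He also observes that the central polynomial admits no simplification, since its monomials are linearly independent \cite[Remark 5.1]{Zhang}.

That observation concerns the exact projection, which is dense: the two projection matrices displayed in \cite{Zhang} have no zero entry. At the other extreme, summing payoff differences along fixed paths, as in \cite{MS}, gives a projection onto $\Gr_P$ with $O(n)$ nonzero entries per row for $n$ players. Its output, however, can be far from the nearest potential game. In this paper we determine the trade-off between these extremes.

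Let the $n\ge2$ players have $k_1\ge\dots\ge k_n\ge2$ strategies, and put $k=k_1\cdots k_n$. Consider maps that send every game to a game in a subspace $\Xa$, at a distance at most $\sqrt{1+\eps^2}$ times the least possible. Let $q_\Xa(\eps)$ be the least $q$ for which some such map computes each output payoff from a fixed set of $q$ input payoffs. Our main result (Theorem \ref{thm:main}) is that, up to a factor polynomial in $n$, $q_{\Gr_P}(\eps)$ equals
\begin{equation}\label{eq:W}
W=\min\{W_1,W_2,k\},\qquad
W_1=1+\frac{\sqrt{k/k_1}}{\eps}+\frac{k_1}{\eps^2},\qquad
W_2=\frac{k}{k_n}+\frac{k_2}{\eps^2}.
\end{equation}
For a fixed number of players this is sharp up to constants. The upper bound is attained by linear projections. The lower bound assumes neither linearity nor continuity.

Suppose, for instance, that $k_1$ and $\eps$ are fixed. Then about $\sqrt k$ payoffs are necessary and sufficient for the potential and pure potential subspaces. The harmonic and pure harmonic subspaces need $\Omega(k/n)$ payoffs, whatever the value of $\eps$ (Theorem \ref{thm:harmonic} and Proposition \ref{prop:reduce}). The cost $\sqrt k$ comes from asking both that the output be potential and that potential games be left unchanged. If either demand is dropped, the orthogonal projection can be approximated with $O(n^3)$ entries per row (Proposition \ref{prop:relax}). If payoffs may be read adaptively, we prove a lower bound of order $k^{1/3}/n^2$ (Theorem \ref{thm:adaptive}), which we do not know to be sharp.

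We know of no earlier work on this trade-off, but several results are related. Liu and Zhu \cite{LZ} minimize the number of equations needed to recognize a potential game. Dilworth et al.\ \cite{DKO} study projections of least $\ell_1$ norm onto the cycle spaces of Hamming graphs, with no constraint on sparsity. Andoni et al.\ \cite{AKP} approximate single coordinates of the solution of a Laplacian system in sublinear time, without imposing the two exact demands above. Our maps are deterministic local filters in the sense of \cite{SS}, with a Euclidean error guarantee. Exponential lower bounds for filters of monotone and Lipschitz functions are proved in \cite{AJMR}.

The closest precedent for the square root is in oblivious routing, which is linked to projections onto cycle spaces \cite{KLOS}. On a hypercube with $k$ vertices, routing with $\alpha$ paths per pair forces congestion $\sqrt k/\alpha$ up to logarithmic factors (\cite{BH,KKT}; see \cite[Section 1.1]{ZHR}). That bound concerns the maximum congestion of many commodities, whereas ours concern Euclidean error and arbitrary nonlinear maps.

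Our construction starts from the fact that Zhang's coefficients are Shapley weights, so that his projection is an average over random paths. The connection between Shapley weights and the Hodge decomposition of the cube appears in Stern and Tettenhorst \cite{ST}. We join these paths at a random intermediate point, following Valiant and Brebner \cite{VB}, and select a sample by the theorem of Marcus, Spielman and Srivastava \cite{MSS}. The main lower bound comes from perturbing a game at random along the boundary of the set of frequently read payoffs.

Section \ref{sec:pre} fixes the model and quotes two tools. Section \ref{sec:games} describes games as functions on the edges of a graph. Section \ref{sec:upper} constructs the sparse projections. Section \ref{sec:lower} proves the lower bounds and the main theorem, and gives examples. Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

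\subsection{Notations}

\begin{itemize}
\item $[1,n]$: the set $\{1,\dots,n\}$
\item $\delta_a$, $\one_A$: the indicator vectors of an element $a$ and of a set $A$
\item $\langle\cdot,\cdot\rangle$: the standard inner product
\item $\|\cdot\|$: the Euclidean norm, or the corresponding operator norm
\item $\|\cdot\|_1$: the sum of the absolute values of the entries of a vector
\item $P_\Xa$: the orthogonal projection onto a subspace $\Xa$
\item $\dist(u,\Xa)$: the distance $\|u-P_\Xa u\|$
\item $c$, $C$: positive absolute constants, which may change from line to line
\end{itemize}

\subsection{Nearly orthogonal projections and locality}

\begin{definition}
Let $E$ be a finite set, $\Xa\ne\{0\}$ a subspace of $\R^E$, and $\eps>0$. An \emph{$\eps$-projection} onto $\Xa$ is any map $Q:\R^E\to\Xa$ such that
\[
\|Q(u)-P_\Xa u\|\le\eps\dist(u,\Xa)\qquad\text{for all }u\in\R^E.
\]
It is \emph{$q$-local} if, for each $e\in E$, there is a set of at most $q$ coordinates of $u$ on which alone $Q(u)_e$ depends. The least $q$ for which a $q$-local $\eps$-projection exists is denoted by $q_\Xa(\eps)$.
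\end{definition}

By Pythagoras' theorem, the inequality is equivalent to $\|u-Q(u)\|\le\sqrt{1+\eps^2}\dist(u,\Xa)$. An $\eps$-projection fixes every point of $\Xa$, so $q_\Xa(\eps)\ge1$. A linear projection $Q$ onto $\Xa$ with $\|Q-P_\Xa\|\le\eps$ is an $\eps$-projection, because $Q-P_\Xa$ vanishes on $\Xa$. It is $q$-local iff each of its rows has at most $q$ nonzero entries.

\subsection{Random vectors and invariant means}

\begin{proposition}[{\cite[Theorem 1.4]{MSS}}]\label{prop:MSS}
Let $y_1,\dots,y_m$ be independent random vectors, each taking finitely many values, and let $\alpha,\beta>0$. Suppose that $\sum_a\Ex\, y_ay_a^\top\preceq\alpha I$ and that $\Ex\|y_a\|^2\le\beta$ for all $a$. Then $\|\sum_ay_ay_a^\top\|\le(\sqrt\alpha+\sqrt\beta)^2$ with positive probability.
\end{proposition}

The statement in \cite{MSS} assumes $\sum_a\Ex\,y_ay_a^\top=I$. The form above follows by adding short deterministic vectors and rescaling.

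\begin{proposition}[see {\cite[Section 1.2]{Greenleaf}}]\label{prop:mean}
On the bounded real functions on any abelian group there is a linear functional that is invariant under translations and sends the constant function $1$ to $1$.
\end{proposition}

\section{Finite games and the incidence graph}\label{sec:games}

Throughout, $n\ge2$, $k_1\ge\dots\ge k_n\ge2$ and $k=\prod_ik_i$. Let $S=\prod_i[1,k_i]$ be the set of strategy profiles and $E=[1,n]\times S$. A game is a vector $u=(u_1,\dots,u_n)\in\R^E$, where $u_i\in\R^S$ is the payoff function of player $i$. It is \emph{potential} if there is $\phi\in\R^S$ such that, for every $i$, $u_i-\phi$ does not depend on $s_i$. It is \emph{nonstrategic} if this holds with $\phi=0$. These games form $\Gr_P$ and $\Na$, and
\[
\Po=\Gr_P\cap\Na^\perp,\qquad \Ha=\Gr_P^\perp,\qquad \Gr_H=\Na\oplus\Ha .
\]
As in \cite{Zhang}, we use the standard inner product. It is proportional to the one in \cite{CMOP} when all $k_i$ are equal. We abbreviate $P=P_{\Gr_P}$ and $\dist(u)=\dist(u,\Gr_P)$.

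The \emph{line} $\ell_i(s)$ is the set of profiles that agree with $s$ outside coordinate $i$. Let $\Li_i$ be the set of the $k/k_i$ lines in direction $i$. The \emph{incidence graph} $\Gamma$ has vertex set $V=S\cup\Li_1\cup\dots\cup\Li_n$ and edge set $E$, where $(i,s)$ joins $s$ to $\ell_i(s)$. The degree $d_v$ is $n$ for a profile and $k_i$ for a line in $\Li_i$. The degrees sum to $2nk$, and the largest is $\Delta=\max\{n,k_1\}$. For $h\in\R^V$ put
\[
(\nabla h)_i(s)=h(s)-h(\ell_i(s)),\qquad \bar h=\frac1k\sum_{s\in S}h(s).
\]
Up to the signs of its columns, $\nabla$ is the matrix $B_P$ of \cite{Zhang}. The definitions give
\begin{equation}\label{eq:grad}
\Gr_P=\im\nabla,\qquad \Ha=\ker\nabla^\top,\qquad \|\nabla h\|^2\le2\sum_{v\in V}d_vh(v)^2 .
\end{equation}

\subsection{The polynomial representation}

Let $M_i$ be the operator on $\R^S$ that averages over $s_i$. The $M_i$ are commuting orthogonal projections. Put $D_i=I-M_i$, $M_J=\prod_{i\in J}M_i$ and $L=\sum_iD_i$.

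\begin{proposition}[{\cite[Theorems 5.5 and 5.6]{Zhang}}]\label{prop:Zhang}
The group inverse of $L$, which is also its Moore--Penrose inverse, is
\[
X=\sum_{J\subsetneq[1,n]}w_JM_J-\Big(\sum_{j=1}^n\frac1j\Big)M_{[1,n]},\qquad w_J=\frac{|J|!\,(n-1-|J|)!}{n!}.
\]
With $\Phi u=X\sum_iD_iu_i$, one has $(P_\Na u)_i=M_iu_i$ and $(Pu)_i=D_i\Phi u+M_iu_i$.
\end{proposition}

Since $M_JD_i=0$ for $i\in J$,
\begin{equation}\label{eq:XD}
XD_i=\sum_{J\not\ni i}w_JM_JD_i .
\end{equation}
The kernel of $L$ consists of the constants, and the other eigenvalues of $L$ are positive integers. Hence $XL=I-M_{[1,n]}$, and $\Phi\Phi^\top=XLX=X$ has norm at most $1$. It follows that
\begin{equation}\label{eq:Phi}
\sum_{s\in S}\Phi u(s)=0,\qquad \Phi\nabla h=h|_S-\bar h,\qquad \Phi P=\Phi,\qquad \|\Phi\|\le1 .
\end{equation}

\subsection{Random paths}

For each $v\in V$ we define a random vector $\gamma_v\in\R^E$. Let first $v=s$ be a profile. Choose a uniform profile $t$, called the \emph{start}, and an independent uniform order of the players. In this order, each player $i$ switches from $t_i$ to $s_i$. Let $a^i$ and $b^i$ be the profiles just before and just after this switch, and put
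\[
\gamma_s=\sum_{i=1}^n\big(\delta_{(i,b^i)}-\delta_{(i,a^i)}\big).
\]
For $\ell\in\Li_i$, choose $s\in\ell$ uniformly and independently, and put $\gamma_\ell=\gamma_s-\delta_{(i,s)}$. Note that $\gamma_s(i,s)\ge0$, since $a^i=s$ implies $b^i=s$. So every $\gamma_v$ has entries in $\{0,\pm1\}$, at most $2n+1$ of them nonzero. By telescoping, $\langle\gamma_v,\nabla h\rangle=h(v)-h(t)$.

Let $\gamma_{v,v'}=\gamma_v-\gamma_{v'}$, where the two paths have the same start and are otherwise chosen independently. In every outcome,
\begin{equation}\label{eq:exact}
\langle\gamma_{v,v'},\nabla h\rangle=h(v)-h(v').
\end{equation}
Finally, let $\Psi$ be the matrix with rows $\Psi_v=\Ex\gamma_v$, and put $\nu_v(e)=\Ex|\gamma_v(e)|$.

\begin{proposition}\label{prop:paths}
For all $s\in S$, $i\in[1,n]$, $e\in E$ and $U\subseteq S$, the following hold.
\begin{enumerate}
\item[(a)] $\langle\Psi_s,u\rangle=\Phi u(s)$ and $\langle\Psi_{\ell_i(s)},u\rangle=M_i(\Phi u-u_i)(s)$. Hence $P=\nabla\Psi$ and $\|\Psi_{\ell_i(s)}\|\le2/\sqrt{k_i}$.
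\item[(b)] $\sum_{x\in S}\nu_x(e)\le2$, \ $\sum_{\ell\in\Li_i}\nu_\ell(e)\le3/k_i$, \ and \ $\sum_{v\in V}d_v\nu_v(e)\le5n$.
\item[(c)] $|\sum_{x\in U}\Phi\delta_e(x)|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $J\not\ni i$, the set of players after $i$ equals $J$ with probability $w_J$. Given this event, the expectations of $u_i(b^i)$ and $u_i(a^i)$ are $M_Ju_i(s)$ and $M_JM_iu_i(s)$. So \eqref{eq:XD} gives the first identity, and averaging over a line gives the second. Their difference is $(Pu)_i(s)$. Moreover, $|M_i(\Phi u-u_i)(s)|\le\|\Phi u-u_i\|/\sqrt{k_i}\le2\|u\|/\sqrt{k_i}$.

(b) If the target profile is uniform, then so are all $a^i$ and $b^i$. This gives the first bound. The second sum is at most $(\sum_x\nu_x(e)+1)/k_i$. The third is therefore at most $2n+3n$.

(c) By (a) and (b), $\|\Phi\delta_e\|_1\le2$, and the entries of $\Phi\delta_e$ sum to zero.
\end{proof}

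\section{Sparse projections onto the potential subspace}\label{sec:upper}

All the constructions replace expectations by averages of $K$ samples. The following lemma controls the error.

\begin{lemma}\label{lem:sample}
Let $a$ range over a finite set carrying weights $0<b_a\le b$. For each $a$ and each $j\in[1,K]$, let $\eta_{a,j}$ be a copy of some $\gamma_v$ or $\gamma_{v,v'}$, all copies being independent. Suppose that
\[
\sum_{a,j}b_a\Ex|\eta_{a,j}(e)|\le\Lambda\qquad\text{for all }e\in E.
\]
Then, in some outcome, the vectors $y_a=\frac1K\sum_j(\eta_{a,j}-\Ex\eta_{a,j})$ satisfy
\[
\sum_ab_a\langle y_a,u\rangle^2\le20n\Big(\frac{\Lambda}{K^2}+\frac bK\Big)\|u\|^2\qquad\text{for all }u .
\]
\end{lemma}

\begin{proof}
Each $\eta=\eta_{a,j}$ has $\|\eta\|_1\le4n+2\le5n$ and entries of absolute value at most $2$. So $\|\eta\|^2\le10n$, and $\langle\eta,u\rangle^2\le5n\sum_e|\eta(e)|u_e^2$ by Cauchy--Schwarz. By independence,
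\[
\sum_ab_a\Ex\langle y_a,u\rangle^2\le\frac{5n\Lambda}{K^2}\|u\|^2,\qquad b_a\Ex\|y_a\|^2\le\frac{10nb}{K}.
\]
Apply Proposition \ref{prop:MSS} to the vectors $\sqrt{b_a}\,y_a$, and use $(\sqrt\alpha+\sqrt\beta)^2\le2\alpha+2\beta$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is a linear projection $Q$ onto $\Gr_P$ with $\|Q-P\|\le\eps$ and with at most $Cn^3W$ nonzero entries in each row, where $W$ is defined in \eqref{eq:W}.
\end{theorem}

\begin{proof}
The rows of $P$ have $nk$ entries, so it suffices to achieve $Cn^3W_1$ and $Cn^3W_2$. In both cases we take $Q=\nabla\widetilde\Psi$, where $\widetilde\Psi\nabla h-h$ is constant on $V$ for every $h$. Then $\im Q\subseteq\Gr_P$ and $Q\nabla=\nabla$, so $Q$ is a projection onto $\Gr_P$.

\emph{The bound $W_1$.} Choose lines $\rho_1,\dots,\rho_K\in\Li_1$, using each line at most $\lceil Kk_1/k\rceil$ times. For $v\in V$ let
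\[
\widetilde\Psi_v=\frac1K\sum_{j=1}^K\eta_{v,j},
\]
where the $\eta_{v,j}$ are independent copies of $\gamma_{v,\rho_j}$. By \eqref{eq:exact}, $\widetilde\Psi\nabla h=h-\frac1K\sum_jh(\rho_j)$, as required. Also $\Ex\widetilde\Psi_v-\Psi_v$ does not depend on $v$. Hence $Q-P=\nabla(\widetilde\Psi-\Ex\widetilde\Psi)$.

Apply Lemma \ref{lem:sample} with weights $d_v\le nk_1$. By Proposition \ref{prop:paths}(b),
\[
\sum_{v,j}d_v\big(\nu_v(e)+\nu_{\rho_j}(e)\big)\le5nK+2nk\Big\lceil\frac{Kk_1}{k}\Big\rceil\frac3{k_1}\le11nK+\frac{6nk}{k_1},
\]
and we take this as $\Lambda$. By \eqref{eq:grad} and $k_1\ge2$, some outcome satisfies
\[
\|Q-P\|^2\le260n^2\Big(\frac{k_1}{K}+\frac{k}{k_1K^2}\Big).
\]
This is at most $\eps^2$ for $K=\lceil520n^2W_1\rceil$. Each row of $Q$ is a difference of two rows of $\widetilde\Psi$, so it has at most $10nK$ nonzero entries.

\emph{The bound $W_2$.} We first show that $\Psi_\ell-\Psi_{\ell'}$ has at most $2n^2k/k_n$ nonzero entries for $\ell,\ell'\in\Li_1$. By Proposition \ref{prop:paths}(a), $\langle\Psi_{\ell_1(s)},u\rangle$ is a linear combination of the numbers $M_Ju_i(s)$, with coefficients independent of $s$. The terms with $J=[1,n]$ do not depend on $s$ and cancel in the difference. The other terms involve only profiles that agree with $s$ in some coordinate. There are at most $nk/k_n$ such profiles, each with $n$ payoffs, and the claim follows.

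Now assign a line $\rho(v)\in\Li_1$ to each $v\in V\setminus\Li_1$ in turn, always choosing a line for which the sum of the degrees of the vertices already assigned to it is least. Since $d_v\le nk_2$ for these vertices, every $\ell\in\Li_1$ ends with
\[
\sum_{v:\rho(v)=\ell}d_v\le\frac{2nk}{k/k_1}+nk_2\le3nk_1 .
\]
Put $\widetilde\Psi_\ell=\Psi_\ell$ for $\ell\in\Li_1$. For the other vertices put $\widetilde\Psi_v=\Psi_{\rho(v)}+\frac1K\sum_j\eta_{v,j}$, with independent copies $\eta_{v,j}$ of $\gamma_{v,\rho(v)}$. Then $\widetilde\Psi\nabla h=h-\bar h$ and $\Ex\widetilde\Psi=\Psi$. Lemma \ref{lem:sample} applies to $V\setminus\Li_1$, with weights $d_v\le nk_2$ and with $\Lambda=K(5n+3nk_1\cdot3/k_1)=14nK$. It gives an outcome with
\[
\|Q-P\|^2\le 320n^2k_2/K .
\]
Take $K=\lceil320n^2k_2/\eps^2\rceil$. Each row of $Q$ has at most $10nK+2n^2k/k_n$ nonzero entries.
\end{proof}

If only one of the two defining properties of a projection is required, the dependence on $k$ disappears.

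\begin{proposition}\label{prop:relax}
Let $0<\eps<1$. There are matrices $Q'$ and $Q''$, both within $\eps$ of $P$ in operator norm, such that
\begin{enumerate}
\item[(a)] $\im Q'\subseteq\Gr_P$, and $Q'$ has at most $Cn^3k_1/\eps^2$ nonzero entries per row;
\item[(b)] $Q''u=u$ iff $u\in\Gr_P$, and $Q''$ has at most $Cn^3/\eps^2$ nonzero entries per row.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\widetilde\Psi_v$ be the average of $K$ independent copies of $\gamma_v$, and put $Q'=\nabla\widetilde\Psi$. Lemma \ref{lem:sample}, with weights $d_v$ and $\Lambda=5nK$, gives $\|Q'-P\|^2\le Cn^2k_1/K$.

(b) Let row $(i,s)$ of $Q''$ be the average of $K$ independent copies of $\gamma_{s,\ell_i(s)}$. Then $\Ex Q''=P$, and $Q''$ fixes $\Gr_P$ by \eqref{eq:exact}. Lemma \ref{lem:sample}, with unit weights on $E$ and $\Lambda=5nK$, gives $\|Q''-P\|^2\le Cn^2/K$.

In each case choose the least $K$ that makes the bound at most $\eps^2$. Finally, $Q''u=u$ implies $u-Pu=(Q''-P)(u-Pu)$, and so $u=Pu$ because $\eps<1$.
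\end{proof}

In particular, the membership test $Pu=u$ of \cite{Zhang} can be run with a matrix that is within $1/2$ of $P$ and has $O(n^3)$ nonzero entries per row.

\section{Lower bounds for projections onto subspaces of finite games}\label{sec:lower}

Fix a profile $o$. For each $x\in S$, a path from $o$ to $x$ in $\Gamma$ gives a vector $p_x\in\R^E$ with at most $2n$ nonzero entries and $\nabla^\top p_x=\delta_x-\delta_o$.

\subsection{Subspaces of potential games}

Let $Q$ be an $\eps$-projection onto $\Gr_P$. The potential function of $Q(u)$ that vanishes at $o$ has values
\[
f_x(u)=\langle p_x,Q(u)\rangle,\qquad x\in S.
\]
Put $\kappa(u)=-(\Phi Q(u))(o)$ and $\xi(u)=\Phi(Q(u)-Pu)$. By \eqref{eq:Phi},
\begin{equation}\label{eq:f}
f_x(u)=\kappa(u)+\Phi u(x)+\xi_x(u),\qquad \sum_{x\in S}\xi_x(u)=0,\qquad \|\xi(u)\|\le\eps\dist(u).
\end{equation}
The term $\kappa(u)$ is common to all $x$, so a payoff that most of the $f_x$ ignore can have little effect on it. The next proof finds two potential games that differ only in such payoffs and have very different values of $\kappa$.

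\begin{proposition}\label{prop:root}
If $Q$ is a $q$-local $\eps$-projection onto $\Gr_P$, then
\[
q\ge\frac1{20n^2}\min\Big\{\frac k{k_1},\ \frac{\sqrt{k/k_1}}{\eps}\Big\}.
\]
\end{proposition}

\begin{proof}
Each $f_x$ depends only on a set $R_x$ of at most $r=2nq$ payoffs. Let $\mu_e$ be the number of $x$ with $e\in R_x$, so that $\sum_e\mu_e\le rk$. Call $e$ \emph{heavy} if $\mu_e>k/2$. There are fewer than $2r$ heavy edges.

Let $A\subseteq V$ consist of $o$ and the endpoints of the heavy edges. It contains at most $2r$ profiles and at most $2r$ lines. Let $g=\nabla\one_A$. This game has entries $\pm1$ on the set $B$ of edges with exactly one endpoint in $A$, and vanishes elsewhere. No edge of $B$ is heavy, and
\[
|B|\le2r(n+k_1)\le2rnk_1 .
\]
Since $Q$ fixes $0$ and $g$, \eqref{eq:Phi} gives
\begin{equation}\label{eq:jump}
\kappa(0)-\kappa(g)=1-\frac{|A\cap S|}{k}\ge1-\frac{2r}{k}.
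\end{equation}

We interpolate between these two games. For $0<\theta<1$, let $\omega_e$, $e\in B$, be independent $\{0,1\}$-valued variables of mean $\theta$, and let $u=\sum_{e\in B}\omega_eg_e\delta_e$. For a function $F$ of $u$ write
\[
\partial_eF=\Ex[F\mid\omega_e=1]-\Ex[F\mid\omega_e=0].
\]
The expectation $\Ex F$ is a polynomial in $\theta$ with derivative $\sum_{e\in B}\partial_eF$ (the Margulis--Russo formula). Bessel's inequality for the orthonormal functions $(\omega_e-\theta)/\sqrt{\theta(1-\theta)}$ gives
\[
\theta(1-\theta)\sum_{e\in B}(\partial_eF)^2\le\Ex F^2 .
\]
Since $\theta g$ is potential, $\Ex\dist(u)^2\le\Ex\|u-\theta g\|^2=\theta(1-\theta)|B|$. Taking $F=\xi_x$ and summing over $x$, we obtain
\begin{equation}\label{eq:bessel}
\sum_{e\in B}\|\partial_e\xi\|^2\le\eps^2|B| .
\end{equation}

Fix $e\in B$. If $e\notin R_x$, then $\partial_ef_x=0$, so \eqref{eq:f} gives
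\[
0=\partial_e\kappa+g_e\Phi\delta_e(x)+\partial_e\xi_x .
\]
Sum this over the $k-\mu_e\ge k/2$ profiles with $e\notin R_x$. The sum of the middle terms has absolute value at most $1$ by Proposition \ref{prop:paths}(c). The sum of the last terms is minus their sum over the other $\mu_e$ profiles. Hence
\[
\frac k2\,|\partial_e\kappa|\le1+\sqrt{\mu_e}\,\|\partial_e\xi\| .
\]
Summing over $B$, and using Cauchy--Schwarz and \eqref{eq:bessel}, we get
\[
\Big|\frac{d}{d\theta}\Ex\,\kappa(u)\Big|\le\frac{2|B|}{k}+2\eps\sqrt{\frac{r|B|}{k}} .
\]
Integrate over $\theta\in(0,1)$ and compare with \eqref{eq:jump}. With the bound on $|B|$ this yields
\[
1\le\frac{5rnk_1}{k}+3\eps r\sqrt{\frac{nk_1}{k}} .
\]
One of the two terms is at least $1/2$, and $r=2nq$.
\end{proof}

The remaining terms of $W$ come from the cost of computing a single difference between two lines.

\begin{lemma}\label{lem:single}
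Let $Q$ be a $q$-local $\eps$-projection onto $\Gr_P$. Let $a\in\R^E$ have at most four nonzero entries, and put $F=Pa$. Let $T\subseteq E$ be nonempty with $\dist(\one_T)\le1$. Suppose that $F$ has constant sign on $T$ and that $|F_e|\ge1/(4n|T|)$ for all $e\in T$. Then
\[
q\ge\min\Big\{\frac{|T|}{8},\ \frac1{576\,n^2\eps^2\|F\|^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Since $Q(u)\in\Gr_P$, we have $\langle F,Q(u)\rangle=\langle a,Q(u)\rangle$. This number depends only on a set $R$ of at most $4q$ payoffs. Assume $q\le|T|/8$ and let $u=\one_{T\setminus R}$. Then $u$ vanishes on $R$, so $\langle F,Q(u)\rangle=\langle F,Q(0)\rangle=0$. Also $|T\setminus R|\ge|T|/2$ and $\dist(u)\le1+\sqrt{|R|}\le3\sqrt q$. Therefore
\[
\frac1{8n}\le|\langle F,u\rangle|=|\langle F,Pu-Q(u)\rangle|\le3\eps\|F\|\sqrt q .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lines}
If $Q$ is a $q$-local $\eps$-projection onto $\Gr_P$, then
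\[
q\ge\frac c{n^2}\min\Big\{\frac k{k_n},\frac{k_1}{\eps^2}\Big\}\qquad\text{and}\qquad q\ge\frac c{n^2}\min\Big\{k,\frac{k_2}{\eps^2}\Big\}.
\]
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:single} twice. We compute $F=Pa=\Psi^\top\nabla^\top a$ from Proposition \ref{prop:paths}(a) and \eqref{eq:XD}.

First let $s\ne s'$ differ only in coordinate $n$, and take $a=\delta_{(n,s)}-\delta_{(1,s)}-\delta_{(n,s')}+\delta_{(1,s')}$. Then $F=\Psi_{\ell_1(s)}-\Psi_{\ell_1(s')}$, so $\|F\|^2\le16/k_1$. The block of $F$ belonging to player $n$ is
\[
F_n=\sum_{J\not\ni n}w_JM_{J\cup\{1\}}(\delta_s-\delta_{s'}).
\]
Let $T=\{(n,t):t_n=s_n\}$, so that $|T|=k/k_n$. On $T$ the terms with $\delta_{s'}$ vanish and those with $\delta_s$ are nonnegative. The term $J=[1,n-1]$ equals $1/(n|T|)$. The game $\one_T$ is potential, with potential function $\one_{\{t_n=s_n\}}$. This proves the first bound.

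Next take $a=\delta_{(1,s)}-\delta_{(2,s)}$. Then $F=\Psi_{\ell_2(s)}-\Psi_{\ell_1(s)}$, so $\|F\|^2\le16/k_2$, and
\[
F_1=M_1\delta_s+\sum_{J\not\ni1}w_J\big(M_{J\cup\{2\}}-M_{J\cup\{1,2\}}\big)\delta_s .
\]
Let $T=\{(1,t):t_1\ne s_1,\ t\notin\ell_1(s)\}$, so that $|T|=(k_1-1)(k/k_1-1)\ge k/4$. On $T$, the functions $M_1\delta_s$ and $M_{J\cup\{2\}}\delta_s$ vanish. The remaining terms are nonpositive, and $J=[1,n]\setminus\{1\}$ contributes $-1/(nk)$. So $F_e\le-1/(4n|T|)$ on $T$.

In the game $\one_T-\delta_{(1,s)}$, player $1$ receives $1-\one_{\{t_1=s_1\}}-\one_{\ell_1(s)}$ and the others receive $0$. This game has the potential function $-\one_{\{t_1=s_1\}}$. Thus $\dist(\one_T)\le1$, and the second bound follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, all $k_1\ge\dots\ge k_n\ge2$ and all $\eps>0$,
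\[
\frac{c}{n^2}\,W\le q_{\Gr_P}(\eps)\le Cn^3\,W,\qquad
W=\min\Big\{1+\frac{\sqrt{k/k_1}}{\eps}+\frac{k_1}{\eps^2},\ \ \frac k{k_n}+\frac{k_2}{\eps^2},\ \ k\Big\}.
\]
The upper bound is attained by a linear projection.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Let $q=q_{\Gr_P}(\eps)$. If $k_1/\eps^2\ge k/k_n$, adding the two bounds of Proposition \ref{prop:lines} gives $q\ge cn^{-2}\min\{W_2,k\}$.

Otherwise $1/\eps<\sqrt{k/k_1}$. Then Proposition \ref{prop:root} gives $q\ge cn^{-2}\sqrt{k/k_1}/\eps$, and Proposition \ref{prop:lines} gives $q\ge cn^{-2}k_1/\eps^2$. Together with $q\ge1$, these give $q\ge cn^{-2}W_1$.
\end{proof}

\subsection{Subspaces of pure harmonic games}

The orthogonal projections onto $\Gr_P$ and $\Ha$ add up to the identity, so they are essentially equally dense. For $\eps$-projections this symmetry fails: the following bound does not involve $\eps$.

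\begin{theorem}\label{thm:harmonic}
For every $\eps>0$, \ $q_\Ha(\eps)\ge k/(6\Delta)$, where $\Delta=\max\{n,k_1\}$.
\end{theorem}

The proof averages with an invariant mean, a standard device for nonlinear projections \cite[Chapter 7]{BL}. It then moves one violated constraint out of sight, in the spirit of lower bounds for Tseitin formulas on expanders \cite{Urquhart}.

\begin{proof}
First we show that, for every $R\subseteq E$, some component of $\Gamma-R$ contains all but at most $2|R|$ profiles. Let the components be $U_1,U_2,\dots$, and let $U_j$ contain $a_j$ profiles. By \eqref{eq:Phi},
\[
k-\max_ja_j\le\sum_j\frac{a_j(k-a_j)}{k}=\sum_j\|\Phi\nabla\one_{U_j}\|^2\le\sum_j\|\nabla\one_{U_j}\|^2\le2|R| .
\]

Let $Q$ be a $q$-local $\eps$-projection onto $\Ha$, and put $Y(u)=u-Q(u)$. Then $\nabla^\top Y(u)=\nabla^\top u$, and $Y(u)_e$ depends only on a set $R_e$ of at most $q+1$ payoffs. Since $\|Y(u)\|\le\sqrt{1+\eps^2}\dist(u,\Ha)$, the function $w\mapsto Y(u+w)_e$ is bounded on the additive group $\Ha$. Let $\bar Y(u)_e$ be its value under the functional of Proposition \ref{prop:mean}. Then
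\begin{enumerate}
\item[(i)] $\nabla^\top\bar Y(u)=\nabla^\top u$;
\item[(ii)] $\bar Y(u)_e$ depends only on the payoffs in $R_e$;
\item[(iii)] $\bar Y(u)$ depends only on $\nabla^\top u$, by translation invariance and \eqref{eq:grad}.
\end{enumerate}

Let $S_e$ be the set of profiles in a component of $\Gamma-R_e$ that misses at most $2(q+1)$ profiles. Suppose that $2\Delta(q+1)\le k-2$. For $x,y\in S_e$, a path in that component gives a vector $p$ that vanishes on $R_e$ and has $\nabla^\top p=\delta_y-\delta_x$. By (ii) and (iii),
\[
\bar Y(p_x)_e=\bar Y(p_x+p)_e=\bar Y(p_y)_e .
\]
Call this common value $z_e$.

Let $v$ be any vertex. The sets $S_e$ of the at most $\Delta$ edges at $v$ have at least two profiles in common. Choose a common profile $x\ne v$. By (i),
\[
(\nabla^\top z)(v)=(\nabla^\top\bar Y(p_x))(v)=\delta_x(v)-\delta_o(v)=-\delta_o(v).
\]
So $\nabla^\top z=-\delta_o$. This is impossible, because $\langle\nabla^\top z,\one_V\rangle=\langle z,\nabla\one_V\rangle=0$. Hence $2\Delta(q+1)\ge k-1$. Since $q\ge1$ and $k\ge4$, the theorem follows.
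\end{proof}

\subsection{Subspaces of pure potential games and of harmonic games}

The orthogonal projection onto $\Na$ is $k_1$-local. This transfers the preceding results to the two remaining subspaces.

\begin{proposition}\label{prop:reduce}
For $\Xa\in\{\Po,\Ha\}$ and $\eps>0$, the numbers $q_\Xa(\eps)$ and $q_{\Xa\oplus\Na}(\eps)$ differ by a factor of at most $2k_1$.
\end{proposition}

\begin{proof}
Let $Q$ be a $q$-local $\eps$-projection onto $\Xa\oplus\Na$. Then $(I-P_\Na)Q$ is a $k_1q$-local $\eps$-projection onto $\Xa$, because $\dist(u,\Xa\oplus\Na)\le\dist(u,\Xa)$.

Conversely, let $Q$ be a $q$-local $\eps$-projection onto $\Xa$. Then $u\mapsto Q(u-P_\Na u)+P_\Na u$ is a $k_1(q+1)$-local $\eps$-projection onto $\Xa\oplus\Na$, because $\dist(u-P_\Na u,\Xa)=\dist(u,\Xa\oplus\Na)$.
\end{proof}

\subsection{Adaptive procedures}

Call $Q$ \emph{adaptively $q$-local} if each $Q(u)_e$ is computed by a deterministic procedure that reads at most $q$ payoffs, choosing each one according to the values already read. The heavy edges now move as the game changes, so the perturbation has to follow them.

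\begin{theorem}\label{thm:adaptive}
If $Q$ is an adaptively $q$-local $\eps$-projection onto $\Gr_P$, then
\[
q\ge\frac1{192\,n\Delta}\min\big\{k,\ (k/\eps^2)^{1/3}\big\}.
\]
\end{theorem}

\begin{proof}
Each $f_x(u)$ is computed by reading at most $r=2nq$ payoffs. Call $e$ \emph{heavy at $u$} if it is read for more than $k/2$ profiles $x$, and \emph{light at $u$} otherwise. Fewer than $2r$ edges are heavy at any $u$. Put $m=8r\Delta$.

Suppose that $e$ is light at $u$, that $u'=u\pm\delta_e$, and that $\dist(u),\dist(u')\le\sqrt m$. Then $f_x(u')=f_x(u)$ whenever the computation of $f_x(u)$ does not read $e$. Summing \eqref{eq:f} over these $x$, as in Proposition \ref{prop:root}, gives
\[
\frac k2\,|\kappa(u')-\kappa(u)|\le1+\sqrt{k/2}\;\|\xi(u')-\xi(u)\| .
\]
Hence
\begin{equation}\label{eq:step}
|\kappa(u')-\kappa(u)|\le\frac2k+3\eps\sqrt{\frac mk}.
\end{equation}

We update $u\in\mathbb Z^E$ and $h\in(\frac12\mathbb Z)^V$ in rounds, starting from $u=0$ and $h=0$. Write $z=u-\nabla h$, and let $A'$ be the set of vertices at which $h$ is not an integer when the round begins. At the beginning of every round the following will hold:
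\begin{equation}\label{eq:inv}
|A'|\le4r,\qquad |z_e|\le1\text{ for all }e,\qquad |z_e|\le\tfrac12\text{ for all $e$ light at }u .
\end{equation}
A round has two steps.

\emph{Step 1.} Let $A$ consist of $o$ and the endpoints of the edges heavy at $u$, so that $|A|\le4r$. Add $\frac12$ to $h$ on $A\cup A'$. Now $h$ is non-integer exactly on $A\setminus A'$. The vector $z$ is unchanged on heavy edges and changes by at most $\frac12$ on light ones, so still $|z_e|\le1$ everywhere. An edge with no endpoint in $A\cup A'$ is light and has an unchanged integer value $z_e$, which must be $0$. So $z$ has at most $m$ nonzero entries.

\emph{Step 2.} As long as some edge $e$ is light at the current $u$ and has $|z_e|=1$, replace $u_e$ by $u_e-z_e$. Each replacement sets one entry of $z$ to zero. So there are at most $m$ replacements, and $\dist(u)\le\|z\|\le\sqrt m$ throughout. At the end, \eqref{eq:inv} holds again.

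After $\tau$ rounds, \eqref{eq:step} gives $|\kappa(u)|\le\tau m\,(2/k+3\eps\sqrt{m/k})$. On the other hand, $h(o)=\tau/2$ and $\bar h\le4r\tau/k$. Since $f_o=0$, \eqref{eq:f} and \eqref{eq:Phi} give
\[
-\kappa(u)=h(o)-\bar h+\Phi z(o)+\xi_o(u)\ge\tau\Big(\frac12-\frac{4r}k\Big)-(1+\eps)\sqrt m .
\]
Dividing by $\tau$ and letting $\tau\to\infty$, we obtain
\[
\frac12\le\frac{3m}k+\frac{3\eps m^{3/2}}{\sqrt k}.
\]
Thus $m\ge\frac1{12}\min\{k,(k/\eps^2)^{1/3}\}$, and $m=16nq\Delta$.
\end{proof}

\subsection{Illustrative examples}

\begin{example}
Let every player have two strategies, so that $k=2^n$. If $\eps\ge2^{-n/2}$, then $1/\eps^2\le2^{n/2}/\eps$. For smaller $\eps$, $W$ is of order $2^n$. Theorems \ref{thm:main} and \ref{thm:harmonic} and Proposition \ref{prop:reduce} therefore give the following values for all $\eps>0$, up to factors polynomial in $n$.
\[
\begin{array}{l|c}
\text{subspace }\Xa & q_\Xa(\eps)\\ \hline
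\text{nonstrategic} & 1\\
\text{potential, pure potential} & \min\{2^n,\ 1+2^{n/2}/\eps\}\\
\text{harmonic, pure harmonic} & 2^n
\end{array}
\]
In particular, an $\eps$-projection onto $\Gr_P$ whose locality is polynomial in $n$, such as the path formula of \cite{MS}, has $\eps\ge2^{n/2}/n^{O(1)}$. By Theorem \ref{thm:adaptive}, this last conclusion also holds for deterministic adaptive procedures.
\end{example}

\begin{example}
Fix $n$ and let every player have $m$ strategies. Then $W_1\le3W_2$, so
\[
q_{\Gr_P}(\eps)=\Theta\Big(\min\Big\{m^n,\ 1+\frac{m^{(n-1)/2}}{\eps}+\frac m{\eps^2}\Big\}\Big).
\]
For fixed $\eps$, this is of order $m$ for two or three players, $m^{3/2}$ for four, and $m^2$ for five. The exact projection needs order $m^n$. For three players, every $\eps$-projection onto $\Ha$ needs at least order $m^2$.
\end{example}

\section{Conclusion}\label{sec:end}

We have determined, up to factors polynomial in the number of players, how sparse a nearly orthogonal projection onto the potential subspace can be. When the numbers of strategies are bounded, the same is achieved for all five subspaces considered in \cite{Zhang}. The bounds count the payoffs on which one output payoff depends. They do not concern the arithmetic needed to compute the whole output, where intermediate results can be shared.

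Several questions remain. The projections of Theorem \ref{thm:upper} are shown to exist but are not explicit. The exact power of $n$ in Theorem \ref{thm:main} is open, as is the order of $q_\Ha(\eps)$ when the numbers of strategies grow. Finally, for deterministic adaptive procedures on two-strategy games with fixed $\eps$, the cost for $\Gr_P$ lies between $2^{n/3}$ and $2^{n/2}$ up to polynomial factors, and we have not determined the exponent.

\end{document}
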